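\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\mP{\mathbb P}
\def\mH{\mathbb H}
\def\e{\mathrm e}
\def\dif{\mathrm d}
\def\eps{\varepsilon}
\def\cK{\mathcal K}
\def\sF{\mathscr F}
\def\sL{\mathscr L}
\def\Wd{\mathcal W_{\bf d}}
\def\TV{\mathrm{TV}}
\def\Law{\mathrm{Law}}
\newcommand{\jb}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title[Optimal rate for sampling invariant measures]{Optimal $\Wd$-convergence rate for sampling invariant measures of stable SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
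Consider SDEs in $\R^d$ driven by rotationally invariant $\alpha$-stable noise, $\alpha\in(0,2)$, with a uniformly elliptic $\gamma$-H\"older noise coefficient and a dissipative $\gamma$-H\"older drift of linear growth, where $\gamma\in((1-\alpha)_+,1]$. We ask how well an arbitrary randomized algorithm can sample the invariant measure when only evaluations of the coefficients are counted. For $d\geq2$, and class constants that leave room around the Ornstein--Uhlenbeck drift, the best worst-case error after $n$ evaluations is $n^{-3\alpha/2+o(1)}$ in the Wasserstein metric $\Wd$ with ${\bf d}(x,y)=|x-y|^\gamma\wedge1$. The exponent depends on neither $\gamma$ nor $d$. In the same setting we find the optimal exponent in total variation. For Lipschitz coefficients, the expected number of evaluations needed for accuracy $\delta$ is polylogarithmic in $1/\delta$ if $\alpha>\frac23$, and a positive power of $1/\delta$ if $\alpha<\frac23$.
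\end{abstract}

\maketitle

\section{Introduction}

A standard way to draw from a probability distribution is to simulate an ergodic stochastic differential equation (SDE) that leaves it invariant. When the distribution has heavy tails, it is natural to use stable noise (see \cite{ZZ23}). This leads to
\begin{align}\label{sde}
\dif X_t=b(X_t)\dif t+\sigma(X_{t-})\dif L_t,
\end{align}
where $L$ is the $\alpha$-stable process in $\R^d$ with L\'evy measure $\dif z/|z|^{d+\alpha}$ and $\alpha\in(0,2)$. We work under the hypotheses of Chen, Xu, Zhang and Zhang \cite{CXZZ}:
\begin{enumerate}
\item[$(\mathbf H)$] There are $\gamma\in((1-\alpha)_+,1]$, $\kappa_0>1$ and $\kappa_1,\kappa_2>0$ such that, with $\omega(r):=r^\gamma+r$, for all $x,y,\xi\in\R^d$,
\begin{gather*}
\kappa_0^{-1}|\xi|\leq|\sigma(x)\xi|\leq\kappa_0|\xi|,\qquad \|\sigma(x)-\sigma(y)\|\leq\kappa_0|x-y|^\gamma,\\
|b(0)|\leq\kappa_0,\qquad |b(x)-b(y)|\leq\kappa_0\,\omega(|x-y|),\qquad x\cdot b(x)\leq-\kappa_1|x|^2+\kappa_2.
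\end{gather*}
\end{enumerate}
Put $\Theta:=(d,\alpha,\gamma,\kappa_0,\kappa_1,\kappa_2)$, and let $\sF=\sF(\Theta)$ be the set of pairs $(b,\sigma)$ satisfying $(\mathbf H)$.

For such pairs, \eqref{sde} is weakly well posed \cite{CZZ21}. We write $P_t$ for its semigroup, $\sL$ for its generator, and $\jb x:=1+|x|$. Two known results will be used throughout. Let $\theta_t(x)$ solve $\dot\theta_t=b_{t^{1/\alpha}}(\theta_t)$, $\theta_0=x$, where $b_\eps$ is the mollification of $b$ at scale $\eps$. By \cite[Theorem 1.1]{MZ22}, $P_t$ has a density $p_t(x,y)$, continuous in $(x,y)$, and for $t\in(0,1]$,
\begin{align}\label{hk}
p_t(x,y)\asymp t\big(t^{1/\alpha}+|\theta_t(x)-y|\big)^{-d-\alpha},\qquad |\nabla_xp_t(x,y)|\lesssim t^{-1/\alpha}p_t(x,y).
\end{align}
By \cite[Theorem 1.2]{ZZ23} (see also \cite[Section 2.3]{CXZZ}), there is a unique invariant probability measure $\mu$, and for $m\in(0,\alpha)$, $t\geq0$ and $|f|\leq\jb\cdot^m$,
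\begin{align}\label{erg}
|P_tf(x)-\mu(f)|\lesssim\e^{-ct}\jb x^m,\qquad \mu(\jb\cdot^m)\lesssim1.
\end{align}
The constants in \eqref{hk} and \eqref{erg} depend only on $\Theta$ and $m$.

Let $\Wd$ be the Wasserstein metric for ${\bf d}(x,y)=|x-y|^\gamma\wedge1$. It is proved in \cite{CXZZ} that the invariant measure of the Euler--Maruyama (EM) scheme converges to $\mu$ in $\Wd$ with order $\gamma/\alpha$ in the step size if $\alpha>1$, and with order $\gamma\wedge(2\alpha-1-\eps)$ if $\frac12<\alpha\leq1$. That paper asks whether $\mu$ can be approximated by an algorithm, and what the best rate of the EM scheme is. Since the EM scheme is only one algorithm, two more basic questions remain:
\begin{itemize}
\item What is the best rate that \emph{any} algorithm can achieve under $(\mathbf H)$?
\item Must the cost grow polynomially as the error tends to zero?
\end{itemize}

\subsection{Main results}

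A \emph{sampler} is a measurable randomized procedure that knows $\Theta$, evaluates $(b,\sigma)$ at $N<\infty$ adaptively chosen points, and returns a point $Y\in\R^d$. Its cost is the possibly random number $N$. As usual in query complexity, all other operations are free. Write $\TV(\mu_1,\mu_2):=\sup_A|\mu_1(A)-\mu_2(A)|$, so that $\Wd\leq\TV$. For $\mathcal D\in\{\Wd,\TV\}$, define the minimax error
$$
e_n(\mathcal D):=\inf_{\text{samplers with }N\leq n}\ \sup_{(b,\sigma)\in\sF}\mathcal D(\Law(Y),\mu).
$$
For the lower bounds we assume $\kappa_1<1$. Together with $\kappa_0>1$, this ensures that $\sF$ contains small perturbations of the Ornstein--Uhlenbeck (OU) coefficients $b(x)=-x$, $\sigma=I$.

\begin{theorem}\label{T1}
Let $\alpha\in(0,2)$, $\gamma\in((1-\alpha)_+,1]$, $d\geq2$ and $\kappa_1<1$. For each $\eps>0$ there is a $C=C(\Theta,\eps)$ such that for all $n\geq1$,
$$
C^{-1}n^{-\frac{3\alpha}2-\eps}\leq e_n(\Wd)\leq Cn^{-\frac{3\alpha}2+\eps}.
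$$
The upper bound holds for all $d\geq1$ and $\kappa_1>0$.
\end{theorem}

In total variation the roughness of the drift can matter. Define
$$
q_*:=\begin{cases}\dfrac{3\alpha}2,&\alpha(1+\gamma)\geq1,\\[2mm]
\dfrac{3\alpha}2\wedge\dfrac{(\alpha+\gamma-1)(\gamma+\frac12)}{1-\alpha(1+\gamma)},&\alpha(1+\gamma)<1.\end{cases}
$$
Note that $q_*=3\alpha/2$ whenever $\alpha\geq1$ or $\gamma=1$. The next two results identify $q_*$ as the tail index of the cost of accurate sampling.

\begin{theorem}\label{T2}
Let $d\geq1$ and $q\in(0,q_*)$. There is a $C=C(\Theta,q)$ such that for each $\delta\in(0,\frac12)$ some sampler satisfies, for all $(b,\sigma)\in\sF$,
$$
\TV(\Law(Y),\mu)\leq\delta,\qquad \E N^q\leq C\big(\log(2/\delta)\big)^C,\qquad \E|Y|^{2q/3}\leq C.
$$
\end{theorem}

\begin{theorem}\label{T3}
Let $d\geq2$ and $\kappa_1<1$. Suppose that $\mathcal D=\Wd$ and $q>3\alpha/2$, or that $\mathcal D=\TV$ and $q>q_*$. There is a $c=c(\Theta,q)>0$ such that for every sampler and every $n\geq1$,
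$$
\sup_{b:\,(b,I)\in\sF}\Big(\mathcal D(\Law(Y),\mu)+\mP(N>n)\Big)\geq cn^{-q}.
$$
\end{theorem}

\begin{corollary}\label{C4}
Let $d\geq2$ and $\kappa_1<1$. Then $e_n(\TV)=n^{-q_*+o(1)}$. Moreover, let $\mathcal N(\delta)$ be the infimum of $\sup_\sF\E N$ over samplers whose total variation error on $\sF$ is at most $\delta$. As $\delta\to0$,
$$
\mathcal N(\delta)\leq(\log(1/\delta))^{O(1)}\ \text{ if }q_*>1,\qquad
\mathcal N(\delta)=\delta^{1-1/q_*+o(1)}\ \text{ if }q_*\leq1.
$$
For $\gamma=1$ the transition occurs at $\alpha=\frac23$.
\end{corollary}

\begin{remark}
The exponent $3\alpha/2$ has a simple explanation. A particle at distance $R$ from the origin travels a distance of order $R$ in unit time, while the noise blurs its position only at scale one. Randomized integration with $n$ evaluations locates it up to $Rn^{-3/2}$. So the ball of radius $R=n^{3/2}$ can be resolved, and the mass outside it is about $R^{-\alpha}$.
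\end{remark}

\begin{remark}
If $\alpha>1$, we may take $q>\frac32$ in Theorem \ref{T2}. The moment bound and H\"older's inequality then give a Wasserstein-1 error $O(\delta^{1-3/(2q)})$. Thus polylogarithmic expected cost also suffices in that metric, without the monotonicity assumption of \cite[Theorem 1.1]{CXZZ}.
\end{remark}

\begin{remark}
Our samplers are explicit up to constants depending on $\Theta$ and the target exponent. They evaluate Fourier integrals attached to constant-coefficient stable laws, and we do not estimate the arithmetic cost of doing so. We also do not track the dependence of the constants on $d$, and we claim no lower bound for $d=1$.
\end{remark}

\subsection{Related work and the novelty}

Long-time error bounds for EM-type schemes with stable noise are given in \cite{CDSX23,CJXX23,CXZZ,LZ26}. Finite-time weak errors for irregular coefficients are studied in \cite{MiZ11,FM24,JM26,HW26}. These works analyse particular discretizations. The exponent in Theorem \ref{T1} is larger than the orders in \cite{CXZZ}, exceeds one for $\alpha>\frac23$, and covers $\alpha\leq\frac12$.

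For Brownian noise, rejection can remove discretization bias. This idea is due to Beskos and Roberts \cite{BR05}. Blanchet and Zhang \cite{BZ20} treated general multivariate diffusions by rejection with an unbiased density estimator, at infinite expected cost, and Blanchet, Jin and Liu \cite{BJL26} recently obtained exact samplers with minimax guarantees on the expected work. Samplers using polylogarithmically many gradient evaluations are constructed in \cite{CCDR26,CCRZ26}. Theorem \ref{T3} shows that the stable case under $(\mathbf H)$ is different: for $d\geq2$, a fixed budget only buys polynomial accuracy.

Several of our ingredients are known. Freezing the coefficients along a backward flow comes from \cite{KK18,Ku19,MZ22}. The Monte Carlo reading of a parametrix series is due to Bally and Kohatsu-Higa \cite{BK15}. Estimating an exponential by products of independent samples is a classical device (see \cite{Wa88,CCDR26}). The randomized ODE solver is the one analysed in \cite{KW17}, and its gain of half an order goes back to \cite{St90,HM08}. Bumps with random signs are Bakhvalov's tool for lower bounds in integration \cite{Ba59}. The coupling in Appendix \ref{AB} follows ideas of \cite{W16,LW20}.

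Two points are new. First, we build the parametrix on \emph{random} approximate flows, one for each dyadic time scale. The frozen symbol is then a linear functional of the symbol of $\sL$, which can be estimated without bias. This yields a nearly unbiased estimator of the heat kernel, bounded with high probability, whose cost at distance $R$ is about $R^{2/3}$.

Second, a lower bound for integration does not by itself bound the cost of drawing one sample, because a sampler never has to report the integral. We construct drifts that imprint stripes on the invariant measure and then shift them by a hidden sum of signs. A sampler that misses half of the signs cannot place its output on the stripes.

\subsection{Organization and notations}

Section \ref{S2} constructs an approximate sampler for $P_T(x,\cdot)$. Section \ref{S3} constructs the hard drifts. The main results are proved in Section \ref{S4}. Appendix \ref{AA} contains an estimate for stable kernels, and Appendix \ref{AB} a stability estimate for invariant measures.

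\medskip
\noindent{\bf Notations.} We write $A\lesssim B$ for $A\leq CB$, and $A\asymp B$ when also $B\lesssim A$. The constants $c,C>0$ may change from line to line. They depend on $\Theta$ and on fixed exponents, but never on the particular pair $(b,\sigma)$ or on the accuracy parameters.

\section{A randomized parametrix for the heat kernel}\label{S2}

Fix $\kappa\in(0,\gamma-(1-\alpha)_+)$ and put $\nu:=\kappa/\alpha\in(0,1)$. The accuracy parameter is a large integer $M$. We set $K:=M^{C_0}$, where $C_0\geq4$ is chosen in Lemma \ref{Lest}. We use the following inequality of Pinelis \cite[Theorem 3.5]{Pi94}: a Hilbert space valued martingale $(Z_k)$ with $Z_0=0$ and increments bounded by $d_k$ satisfies
\begin{align}\label{pin}
\mP\big(\max_k\|Z_k\|\geq u\big)\leq2\exp\Big(-\frac{u^2}{2\sum_kd_k^2}\Big).
\end{align}

\subsection{Randomized flows}

The forward ($+$) or backward ($-$) \emph{defect} of a bounded measurable curve $\varphi:[0,S]\to\R^d$ is
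$$
\sup_{r\leq S}\Big|\varphi_r-\varphi_0\mp\int_0^rb(\varphi_u)\dif u\Big|.
$$
Restricting to a subinterval at most doubles the defect. So does reversing time, which exchanges the two directions. The curve $\theta_\cdot(x)$ on $[0,t]$, $t\leq1$, has forward defect $\lesssim t^{1+\gamma/\alpha}\leq t^{1/\alpha}$.

\begin{lemma}\label{Lflow}
Let $s\leq t\leq1$. If two curves $\varphi,\varphi'$ on $[0,s]$ have defects $\lesssim t^{1/\alpha}$ in the same direction, then $\sup_{r\leq s}|\varphi_r-\varphi'_r|\lesssim|\varphi_0-\varphi'_0|+t^{1/\alpha}$.
\end{lemma}

\begin{proof}
With $w=t^{1/\alpha}$ we have $\omega(u)\leq w^\gamma+2w^{\gamma-1}u$ and $tw^{\gamma-1}\leq1$. Apply Gronwall's inequality.
\end{proof}

A \emph{schedule} assigns an integer $n=n(S,y)\geq K$ to each $S\in(0,1]$ and $y\in\R^d$. Let $h=S/n$, and let $U_i$ be independent and uniform on $(0,1)$. The forward or backward \emph{path} from $y$ with horizon $S$ is defined by $\varphi_0=y$ and
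\begin{align*}
\varphi_r&=\varphi_{ih}\pm(r-ih)\,b(\varphi_{ih}),\qquad r\in[ih,(i+1)h),\\
\varphi_{(i+1)h}&=\varphi_{ih}\pm h\,b(\varphi_{(i+U_i)h}).
\end{align*}
It costs $2n$ evaluations. Since $|b|\lesssim\jb\cdot$ and $n$ is large, we always have $\jb{\varphi_r}\asymp\jb y$. We call the intervals $[ih,(i+1)h)$ \emph{cells}, and we call the path \emph{good} if its defect is at most $S^{1/\alpha}$. The schedule is \emph{admissible} if the oscillation $\mathrm{osc}$ of $r\mapsto b(\varphi_r)$ on each cell always satisfies
\begin{align}\label{adm}
Sn^{-1/2}\,\mathrm{osc}\lesssim K^{-1/2}S^{1/\alpha}.
\end{align}

\begin{lemma}\label{Lpath}
For an admissible schedule, each path is good with probability at least $1-C\e^{-cK}$. The following schedule is admissible:
\begin{align}\label{sched}
n(S,y)=\big\lceil KS^{-a}\jb y^{2/3}\big\rceil,\qquad a:=\frac{(1/\alpha-1-\gamma)_+}{\gamma+1/2}.
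\end{align}
\end{lemma}

\begin{proof}
At the grid points, the quantity defining the defect is a martingale with $n$ increments. Each is bounded by $h\,\mathrm{osc}\lesssim(nK)^{-1/2}S^{1/\alpha}$. Inside a cell the quantity changes by at most $h\,\mathrm{osc}$. So the first claim follows from \eqref{pin}.

We always have $\mathrm{osc}\lesssim\omega(S\jb y/n)$. For $\vartheta\in\{\gamma,1\}$, the choice \eqref{sched} gives
$$
Sn^{-1/2}(S\jb y/n)^\vartheta\leq K^{-1/2}S^{1+\vartheta+a(\vartheta+1/2)}\jb y^{(\vartheta-1)/3}\leq K^{-1/2}S^{1/\alpha},
$$
which is \eqref{adm}.
\end{proof}

For the rest of this section we fix an admissible schedule and a starting point $x$. Define
$$
\varrho(r):=(r\wedge1)^\kappa r^{-d-\alpha},\qquad
\Lambda_t(u):=\frac{\varrho(t^{1/\alpha}+|u|)}{\int\varrho(t^{1/\alpha}+|u'|)\dif u'},\qquad
\Gamma_t(y):=\Lambda_t(y-\theta_t(x)).
$$
The function $\varrho$ is decreasing, and $\varrho(r/2)\lesssim\varrho(r)$. For $t\leq1$ the denominator of $\Lambda_t$ is $\asymp t^{\nu-1}$, and the moments of $\Lambda_t$ of any order $m<\alpha$ are bounded in $t$. Since $tr^{-d-\alpha}\leq t^{1-\nu}\varrho(r)$ for $r\geq t^{1/\alpha}$, \eqref{hk} gives
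\begin{align}\label{env}
t^\nu\Gamma_t(y)\lesssim p_t(x,y)\lesssim\Gamma_t(y).
\end{align}

\begin{lemma}\label{L3P}
Let $0<s\leq t\leq1$. Let $y_s$ be the endpoint of a curve on $[0,s]$ that starts at $y$ and has backward defect $\lesssim s^{1/\alpha}$. If $s=t$, then
\begin{align}\label{lead}
t(t^{1/\alpha}+|x-y_t|)^{-d-\alpha}\lesssim\Gamma_t(y).
\end{align}
If $s<t$, $z\in\R^d$ and $r=s^{1/\alpha}+|z-y_s|$, then
\begin{align}\label{dich}
\Gamma_{t-s}(z)\lesssim\Gamma_t(y)\qquad\text{or}\qquad\varrho(r)\lesssim t^{\nu-1}\Gamma_t(y),
\end{align}
and consequently
\begin{align}\label{3P}
\Gamma_{t-s}(z)\varrho(r)\lesssim s^{\nu-1}\Gamma_t(y)\big(\Lambda_s(z-y_s)+\Gamma_{t-s}(z)\big).
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma \ref{Lflow} to the reversed curve and to $\theta_{t-s+\cdot}(x)$. This gives $|\theta_t(x)-y|\lesssim t^{1/\alpha}+|\theta_{t-s}(x)-y_s|$, and hence \eqref{lead}. With $r'=(t-s)^{1/\alpha}+|z-\theta_{t-s}(x)|$, it also gives $t^{1/\alpha}+|\theta_t(x)-y|\lesssim r+r'$. So the first alternative in \eqref{dich} holds if $r'\geq r$, and the second holds otherwise. Finally, \eqref{3P} follows from $\varrho(r)\asymp s^{\nu-1}\Lambda_s(z-y_s)$ and $t^{\nu-1}\leq s^{\nu-1}$.
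\end{proof}

\subsection{Frozen kernels}

Let $\mH$ be the real Hilbert space of symbols $A(\xi)=-i\beta\cdot\xi+\psi(\xi)$, where $\beta\in\R^d$ and $\psi$ is real, even and homogeneous of degree $\alpha$, with finite norm $\|\psi\|$ in the Sobolev space $H^{2d+5}(\mathbb S^{d-1})\subset C^{d+4}(\mathbb S^{d-1})$. We use the scaled norms
$$
\|A\|_s^2:=s^{-2/\alpha}|\beta|^2+s^{-2}\|\psi\|^2.
$$
The symbol of $-\sL$ at $z$ is
$$
A_z(\xi):=-ib(z)\cdot\xi+c_{d,\alpha}|\sigma(z)^{\mathsf T}\xi|^\alpha.
$$
Its real part is bounded and $\gamma$-H\"older in $z$ for the norm $\|\cdot\|$. We call $A$ \emph{$s$-elliptic} if $\psi\geq cs|\xi|^\alpha$ and $\|\psi\|\leq Cs$, with constants chosen so that every $sA_z$ is $s$-elliptic. This is a convex condition. Write $\cK[f](u):=(2\pi)^{-d}\int\e^{i\xi\cdot u}f(\xi)\dif\xi$. The next lemma is proved in Appendix \ref{AA}.

\begin{lemma}\label{Lker}
Let $\Psi=-i\beta\cdot\xi+\psi$ be $s$-elliptic, let $A_1,\dots,A_k\in\mH$ with $k\geq0$, and let $j\in\{0,1\}$. With $B_k:=(k+2)^{C(k+1)}$,
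$$
\big|\nabla^j\cK[A_1\cdots A_k\e^{-\Psi}](u)\big|\leq B_k\Big(\prod_{i=1}^k\|A_i\|_s\Big)\,s\,\big(s^{1/\alpha}+|u+\beta|\big)^{-d-\alpha-j}.
$$
\end{lemma}

Fix $0\leq\chi\in C_c^\infty((\frac14,1))$ with $\sum_{j\in\mathbb Z}\chi(2^js)=1$ for $s>0$. For $s\leq\frac14$, call $j$ \emph{active} if $s<2^{-j}<4s$. At most two indices are active.

Fix a terminal point $y$. For each $j\geq0$, let $\varphi^j$ be a backward path from $y$ with horizon $2^{-j}$. Let $y_s:=\varphi^j_s$ for the smallest active $j$, and define
\begin{gather*}
\Psi_s:=\sum_j\chi(2^js)\int_0^sA_{\varphi^j_u}\dif u,\qquad v_s(z):=\cK[\e^{-\Psi_s}](z-y),\\
D_{s,u}(z):=\sum_j\chi(2^js)\big(A_{\varphi^j_s}-A_z\big)+\sum_j2^js\,\chi'(2^js)A_{\varphi^j_{su}},\qquad u\in(0,1).
\end{gather*}
The map $s\mapsto\Psi_s$ is continuous and locally piecewise $C^1$, and $\partial_s\Psi_s-A_z=\int_0^1D_{s,u}(z)\dif u$. Hence
\begin{align}\label{defH}
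H_s(z):=(\sL-\partial_s)v_s(z)=\int_0^1\cK[D_{s,u}(z)\e^{-\Psi_s}](z-y)\dif u.
\end{align}

Suppose now that all the paths are good, and put $r=s^{1/\alpha}+|z-y_s|$. By Lemma \ref{Lflow}, the active paths stay within $Cs^{1/\alpha}$ of each other on $[0,s]$. This has two consequences. First, the drift part $\beta_s$ of $\Psi_s$ satisfies $|y-\beta_s-y_s|\lesssim s^{1/\alpha}$. Second, since $\sum_j2^js\chi'(2^js)=0$,
$$
D_{s,u}(z)=-i\beta^D\cdot\xi+\psi^D,\qquad|\beta^D|\lesssim\omega(r),\quad\|\psi^D\|\lesssim(r\wedge1)^\gamma.
$$
Let $\Psi$ be $s$-elliptic with $\|\Psi-\Psi_s\|_s\leq1$. Put $f=A_1\cdots A_k\e^{-\Psi}$ and $[f]:=B_{k+1}\prod_i\|A_i\|_s$. Lemma \ref{Lker} yields
\begin{align}
|\cK[f](z-y)|&\lesssim[f]\,sr^{-d-\alpha},\label{b1}\\
|\cK[D_{s,u}(z)f](z-y)|&\lesssim[f]\big(|\beta^D|sr^{-1}+\|\psi^D\|\big)r^{-d-\alpha}\lesssim[f]\varrho(r).\label{b2}
\end{align}
In the last step we used $s\leq(r\wedge1)^\alpha$ and $\kappa<\gamma\wedge(\alpha+\gamma-1)$.

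\begin{lemma}\label{Lduh}
If all the paths $\varphi^j$ are good, then for $t\leq\frac14$,
\begin{align}\label{duh}
p_t(x,y)=v_t(x)+\int_0^t\!\!\int_{\R^d}p_{t-s}(x,z)H_s(z)\dif z\dif s.
\end{align}
\end{lemma}

\begin{proof}
For $s\in[\eps,t]$, the function $v_s$ is smooth with bounded derivatives, and $H_s$ is bounded. It\^o's formula gives
$$
\int p_{t-\eps}(x,z)v_\eps(z)\dif z=v_t(x)+\int_\eps^t\!\!\int p_{t-s}(x,z)H_s(z)\dif z\dif s.
$$
By \eqref{env}, \eqref{3P} and \eqref{b2}, the last integral converges absolutely as $\eps\to0$. The function $v_\eps$ is the density of a stable law converging weakly to $\delta_y$. By the Chapman--Kolmogorov equation and \eqref{hk},
$$
\sup_z|p_t(x,z)-p_{t-\eps}(x,z)|\leq C_t\,\E(|X^x_\eps-x|\wedge1)\to0.
$$
Since $p_t(x,\cdot)$ is bounded and continuous, the left-hand side tends to $p_t(x,y)$.
\end{proof}

\subsection{An estimator of the heat kernel}

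Although $\Psi_s$ cannot be computed from finitely many evaluations, it has a simple unbiased estimator. Given the active paths, put
$$
\widehat\Psi:=\sum_j\chi(2^js)\sum_I|I|\,A_{\varphi^j_{V_{j,I}}}.
$$
Here $I$ runs over the intersections of $[0,s]$ with the cells of $\varphi^j$, and the $V_{j,I}$ are independent and uniform on $I$. The symbol $\widehat\Psi$ is $s$-elliptic and has mean $\Psi_s$. If $\varphi^j$ has $n$ cells, then by \eqref{adm} each of its summands differs from its mean by $\lesssim(nK)^{-1/2}+n^{-1}\lesssim(nK)^{-1/2}$ in $\|\cdot\|_s$. So \eqref{pin} gives
\begin{align}\label{conc}
\mP\big(\|\widehat\Psi-\Psi_s\|_s>u\big)\leq2\e^{-cKu^2}.
\end{align}
Take independent copies $\widehat\Psi_0,\dots,\widehat\Psi_M$ and an independent $U$ uniform on $(0,1)$. Define
\begin{gather*}
\mathcal E:=\e^{-\widehat\Psi_0}\sum_{k=0}^M\frac1{k!}\prod_{i=1}^k(\widehat\Psi_0-\widehat\Psi_i),\\
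\widehat v_s(z):=\cK[\mathcal E](z-y),\qquad\widehat H_s(z):=\cK[D_{s,U}(z)\mathcal E](z-y).
\end{gather*}

For the analysis only, we attach to each procedure its \emph{ideal version}. In it, every path is drawn conditionally on being good, and every $\widehat\Psi_i$ is replaced by $\Psi_s$ when $\|\widehat\Psi_i-\Psi_s\|_s>K^{-1/4}$. By Lemma \ref{Lpath} and \eqref{conc}, the real and ideal versions can be coupled so that each draw of a path or of a $\widehat\Psi_i$ separates them with probability at most $C\e^{-c\sqrt K}$.

\begin{lemma}\label{Lest}
Let $C_0$ be large enough and $r=s^{1/\alpha}+|z-y_s|$. In the ideal version, conditionally on the paths,
\begin{gather}
|\widehat v_s(z)|\lesssim sr^{-d-\alpha},\qquad
|\widehat H_s(z)|\lesssim\big(|\beta^D|sr^{-1}+\|\psi^D\|\big)r^{-d-\alpha}\lesssim\varrho(r),\label{e1}\\
|\E\widehat v_s(z)-v_s(z)|\lesssim2^{-M}sr^{-d-\alpha},\qquad
|\E\widehat H_s(z)-H_s(z)|\lesssim2^{-M}\varrho(r).\label{e2}
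\end{gather}
\end{lemma}

\begin{proof}
Choose $C_0$ so that $B_{k+1}(2K^{-1/4})^k\leq2^{-k}$ for $1\leq k\leq M+1$. Summing \eqref{b1} and \eqref{b2} over the terms of $\mathcal E$ gives \eqref{e1}.

Let $\Psi'$ be the common mean of the ideal $\widehat\Psi_i$. It is $s$-elliptic, and \eqref{conc} gives $\|\Psi'-\Psi_s\|_s\leq K^{-1/4}\wedge C\e^{-c\sqrt K}$. By independence and Taylor's formula,
\begin{align*}
\E[\mathcal E\mid\widehat\Psi_0]-\e^{-\Psi_s}
={}&\int_0^1(\Psi_s-\Psi')\e^{-(1-\lambda)\Psi_s-\lambda\Psi'}\dif\lambda\\
&-\int_0^1\frac{(1-\lambda)^M}{M!}(\widehat\Psi_0-\Psi')^{M+1}\e^{-(1-\lambda)\widehat\Psi_0-\lambda\Psi'}\dif\lambda.
\end{align*}
Applying \eqref{b1} and \eqref{b2} to both integrands and using \eqref{defH}, we get \eqref{e2}.
\end{proof}

Let $\rho\in(0,1)$ and $T\leq\frac14$. For $t\leq T$ and $y\in\R^d$, set $W_0(t,y):=0$. Define $W_k(t,y)$ by the following recursion, in which each draw uses fresh randomness.
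\begin{enumerate}[(i)]
\item Draw the backward paths from $y$ that are active at time $t$, and compute $\widehat v_t(x)$. With probability $1-\rho$, return this value.
\item Otherwise draw $s\in(0,t)$ with density $\nu s^{\nu-1}t^{-\nu}$. Draw new backward paths from $y$ that are active at time $s$; they determine $y_s$. Draw a forward path from $x$ with horizon $t-s$, and let $\bar x$ be its endpoint.
\item Draw $z$ with density $\pi:=\frac12\Lambda_s(\cdot-y_s)+\frac12\Lambda_{t-s}(\cdot-\bar x)$. Compute $\widehat H_s(z)$ from the paths in (ii), and return
$$
\widehat v_t(x)+\frac{\widehat H_s(z)}{\rho\,\nu s^{\nu-1}t^{-\nu}\pi(z)}\,W_{k-1}(t-s,z).
$$
\end{enumerate}
In both versions we have $\jb{y_s}\lesssim\jb y$ and $\jb{\bar x}\lesssim\jb x$. Therefore, for $\vartheta\in[0,1)$ and $m\in(0,\alpha)$, the pair $(s,z)$ drawn in (ii) and (iii) satisfies
\begin{align}\label{mom}
\E\big[(t-s)^{-\vartheta}(\jb x+\jb z)^m\big]\leq C_1t^{-\vartheta}(\jb x+\jb y)^m,
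\end{align}
where $C_1\geq1$ does not depend on $\rho$, $T$ or $M$.

\begin{proposition}\label{Pest}
If $T^\nu/\rho$ is small enough, then in the ideal version, for all $t\leq T$, $y\in\R^d$ and $k\geq0$,
$$
|W_k(t,y)|\lesssim\Gamma_t(y),\qquad|\E W_M(t,y)-p_t(x,y)|\lesssim2^{-M}\Gamma_t(y).
$$
\end{proposition}

\begin{proof}
By Lemma \ref{Lflow}, $\Lambda_{t-s}(\cdot-\bar x)\asymp\Gamma_{t-s}$. So \eqref{e1} and \eqref{3P} give
\begin{align}\label{wt}
\frac{|\widehat H_s(z)|\,\Gamma_{t-s}(z)}{\nu s^{\nu-1}t^{-\nu}\pi(z)}\leq CT^\nu\Gamma_t(y)\leq\frac\rho2\Gamma_t(y).
\end{align}
Also $|\widehat v_t(x)|\lesssim\Gamma_t(y)$ by \eqref{lead}. The first bound follows by induction on $k$.

Taking expectations in the recursion, we get
$$
\E W_k(t,y)=\E\widehat v_t(x)+\int_0^t\!\!\int\E\widehat H_s(z)\;\E W_{k-1}(t-s,z)\dif z\dif s.
$$
The law of $\varphi^j$ depends only on $(j,y)$, and not on $s$. We may therefore average \eqref{duh} over an independent family $(\varphi^j)_{j\geq0}$ of ideal paths and subtract. Let $\epsilon_k:=\sup_{t\leq T,\,y}|\E W_k(t,y)-p_t(x,y)|/\Gamma_t(y)$. Then \eqref{env}, \eqref{3P} and Lemma \ref{Lest} give $\epsilon_0\lesssim1$ and $\epsilon_k\leq C2^{-M}+CT^\nu\epsilon_{k-1}$. If $CT^\nu\leq\frac12$, it follows that $\epsilon_M\lesssim2^{-M}$.
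\end{proof}

\subsection{The rejection step}

From here on, once $\rho$ and $T$ have been fixed, constants may also depend on them. Let $W(y)$ be an estimator that uses $O(M^2)$ draws of paths and symbols, and whose ideal version satisfies
\begin{align}\label{hyp}
|W(y)|\lesssim\Gamma_T(y),\qquad|\E W(y)-p_T(x,y)|\leq\epsilon(y)\Gamma_T(y).
\end{align}
Draw a forward path from $x$ with horizon $T$ and endpoint $\bar x$. Then perform the following round at most $M$ times. Propose $y$ with density $\Lambda_T(\cdot-\bar x)$, compute the mean $\overline W$ of $M$ independent copies of $W(y)$, and accept $y$ with probability
$$
\Big(\frac{\overline W}{C_2\Lambda_T(y-\bar x)}\Big)_+\wedge1.
$$
Return the first accepted proposal, or the last proposal if none is accepted. Let $Q(x,\cdot)$ be the law of the result in the real version.

\begin{proposition}\label{Prej}
If $C_2$ is large enough, then
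$$
\TV\big(Q(x,\cdot),P_T(x,\cdot)\big)\lesssim\e^{-cM}+\int\epsilon(y)\Gamma_T(y)\dif y.
$$
\end{proposition}

\begin{proof}
The real and ideal versions differ with probability $\lesssim M^4\e^{-c\sqrt K}\lesssim\e^{-M}$. So we consider the ideal version and condition on $\bar x$. By Lemma \ref{Lflow} and \eqref{env}, we have $\Lambda_T(y-\bar x)\asymp\Gamma_T(y)\asymp p_T(x,y)$. Choose $C_2$ so that $|W(y)|\leq C_2\Lambda_T(y-\bar x)$.

Put $\mathsf a(y):=p_T(x,y)/(C_2\Lambda_T(y-\bar x))\geq c$, and let $\widehat{\mathsf a}(y)$ be the probability of accepting $y$. If $\epsilon(y)$ is below a small constant, Hoeffding's inequality gives $\mP(\overline W<0)\leq\e^{-cM}$. Hence
$$
|\widehat{\mathsf a}(y)-\mathsf a(y)|\lesssim\epsilon(y)+\e^{-cM},
$$
and this bound is trivial for larger $\epsilon(y)$.

Let $\bar\epsilon:=\int|\widehat{\mathsf a}-\mathsf a|(y)\Lambda_T(y-\bar x)\dif y$. We may assume $\bar\epsilon\leq1/(2C_2)$, since otherwise the claim is trivial. Then each round succeeds with probability at least $1/(2C_2)$. The density of an accepted proposal is proportional to $\widehat{\mathsf a}\,\Lambda_T(\cdot-\bar x)$, so it is within $C\bar\epsilon$ of $p_T(x,\cdot)$ in $L^1$.
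\end{proof}

\section{Hard perturbations of the OU process}\label{S3}

In this section $d\geq2$, $\kappa_1<1$ and $\sigma=I$. We shall fix a small $\tau_0\in(0,1)$, then a large $D\geq4$, and then $k_0\geq1$ with $D\tau_0k_0^{-\alpha}\leq1$. The free parameters are $n\in\mathbb N$, a radius $R\geq1$ and a frequency $k\geq k_0$. We put $\tau:=\tau_0k^{-\alpha}$ and assume $kR\tau\geq1$.

\subsection{Construction}

For $x_1>0$ introduce
$$
u=u(x):=\log(x_1/R),\qquad\Phi(x):=kRx_2/x_1.
$$
Along the flow $\dot x=-x$, the coordinate $u$ decreases at unit speed and the phase $\Phi$ is constant.

Fix $0\leq\zeta\in C_c^\infty((0,1))$ with integral one, and let $l$ range over the integers $0\leq l<\lfloor1/(D\tau)\rfloor$. For $\varsigma\in\{-1,1\}^{2n}$ put $\Sigma:=\sum_i\varsigma_i$ and
$$
\Pi(u):=\sum_l\zeta\Big(\frac u\tau-lD\Big),\qquad
G(u):=\sum_l\sum_{i=1}^{2n}\varsigma_i\,\zeta\Big(2n\Big(\frac u\tau-lD-1\Big)-i+1\Big).
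$$
With $\ell:=R\tau/n$ and a small $\eps_0=\eps_0(\Theta)\in(0,1)$, define
\begin{gather*}
g(x_1):=\eps_0\,\omega(\ell)\,\e^uG(u),\qquad
V(x):=\eps_0k^{-\gamma}\,\Pi(u-2\tau)\,\zeta(x_2/R)\,\big(\sin\Phi(x)-\tfrac12\big)_+,\\
\lambda:=\frac{\eps_0k\tau\,\omega(\ell)}{2n},\qquad f_\varsigma(x):=\Pi(u)\cos\big(\Phi(x)-\lambda\Sigma\big).
\end{gather*}
These functions vanish unless $u\in[0,1]$, and we extend them by zero to $x_1\leq0$. The drifts are
$$
b^{\varsigma,\iota}(x):=-x+\big(g(x_1)+\iota V(x)\big)e_2,\qquad\iota\in\{0,1\}.
$$
In the $l$-th block a particle moving inwards meets three layers, each of width $\tau$ in $u$. In the first, $V$ creates stripes. In the second, $g$ shifts the phase by $\lambda\Sigma$. In the third, $f_\varsigma$ detects the shifted stripes.

We have
$$
|g|\lesssim\eps_0\omega(\ell),\quad|g'|\lesssim\eps_0\omega(\ell)/\ell,\quad|V|\lesssim\eps_0k^{-\gamma},\quad|\nabla V|\lesssim\eps_0k^{1-\gamma},
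$$
with constants independent of $\tau_0$ and $D$. Since $\omega$ is concave, $g$ and $V$ have modulus of continuity $C\eps_0\omega$. Moreover $|g|+|V|\lesssim\eps_0|x|$. As $\kappa_1<1<\kappa_0$, we can fix $\eps_0$ so that $(b^{\varsigma,\iota},I)\in\sF$ for all choices of the parameters. Let $\mu^{\varsigma,\iota}$ be the corresponding invariant measure.

\begin{lemma}\label{Linfo}
Let $\varsigma$ be uniform on $\{-1,1\}^{2n}$ and $\iota\in\{0,1\}$. Run any sampler on $(b^{\varsigma,\iota},I)$. For every measurable $\vartheta:\R^d\to[0,1]$ that does not depend on $\varsigma$,
$$
\big|\E\big[(\vartheta f_\varsigma)(Y){\bf 1}_{N\leq n}\big]\big|\lesssim|\cos\lambda|^n.
$$
\end{lemma}

\begin{proof}
The value $b^{\varsigma,\iota}(x)$ depends on at most one sign, whose index is determined by $x$. Reveal that sign at each evaluation, and stop after at most $n$ evaluations. Condition on the revealed signs and on the internal randomness of the sampler. This determines the event $\{N\leq n\}$, and $Y$ on that event. At least $n$ signs remain independent and uniform, so the conditional mean of $\e^{-i\lambda\Sigma}$ has modulus at most $|\cos\lambda|^n$.
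\end{proof}

\subsection{Response of the invariant measure}

\begin{proposition}\label{Presp}
One can choose $\tau_0$, $D$ and $c_*>0$, depending only on $\Theta$, such that if $\tau^{-1}\e^{-kR\tau/6}\leq c_*$, then for every $\varsigma$,
$$
\mu^{\varsigma,0}(f_\varsigma)-\mu^{\varsigma,1}(f_\varsigma)\gtrsim k^{1-\alpha-\gamma}R^{-\alpha}.
$$
\end{proposition}

\begin{proof}
We drop $\varsigma$ from the notation, and write $P^0_t$ for the semigroup with drift $b^0$. Both drifts are Lipschitz, so the SDEs have strong solutions. Note that
$$
\partial_2f=-k\e^{-u}\Pi(u)\sin(\Phi-\lambda\Sigma),\qquad|\partial_2f|\lesssim k.
$$

\emph{Step 1: a response formula.} Let $X'$ be the stationary solution with drift $b^1$. For $r\leq t$, let $\Xi^r$ be the position at time $t$ of the process that follows $X'$ until time $r$ and then uses the drift $b^0$, with the same noise. The first coordinate is autonomous and $b^0$ is linear in $x_2$. Hence
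$$
\Xi^r=\Xi^0+e_2\int_0^r\e^{-(t-s)}V(X'_s)\dif s.
$$
Differentiating $f(\Xi^r)$ in $r$, and using the Markov property and stationarity, we obtain
$$
\mu^1(f)-\mu^1(P^0_tf)=\int_0^t\e^{-r}\mu^1\big(V\,P^0_r\partial_2f\big)\dif r.
$$
Letting $t\to\infty$ gives
\begin{align}\label{resp}
\mu^1(f)-\mu^0(f)=\mu^1(VJ),\qquad J(x):=\int_0^\infty\e^{-t}P^0_t\partial_2f(x)\dif t.
\end{align}

We shall show that $J\leq-k\tau/(4\e)$ wherever $V>0$. Fix such a point $x$. Then $u(x)\in lD\tau+[2\tau,3\tau]$ for some $l$, $0\leq x_2\leq R$ and $\sin\Phi(x)\geq\frac12$. With $Z_t:=\int_0^t\e^{-(t-r)}\dif L_r$, the solution $X$ with drift $b^0$ started at $x$ satisfies
$$
X^1_t=\e^{-t}x_1+Z^1_t,\qquad X^2_t=\e^{-t}x_2+\int_0^t\e^{-(t-r)}g(X^1_r)\dif r+Z^2_t.
$$
The constants in Steps 2 and 3 do not depend on $\tau_0$, $D$ or the number $\eta$ below.

\emph{Step 2: times $t\leq4\tau$.} Let $\bar X$ be the solution without noise. Then $u(\bar X_t)=u(x)-t$ and $\frac{\dif}{\dif t}\Phi(\bar X_t)=\eps_0k\,\omega(\ell)G(u(\bar X_t))$. During $[0,4\tau]$, $\bar X$ crosses the whole $l$-th bump of $\Pi$ and meets no other. While it does so, its phase equals $\Phi(x)+\lambda\Sigma$. Therefore
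\begin{align}\label{main}
\int_0^{4\tau}\e^{-t}\partial_2f(\bar X_t)\dif t=-k\tau\,\e^{-u(x)}\sin\Phi(x)\leq-\frac{k\tau}{2\e}.
\end{align}

Let $\eta\in(0,1)$. Integration by parts gives $\sup_{t\leq4\tau}|Z_t|\leq2\sup_{t\leq4\tau}|L_t|$. So this supremum exceeds $\eta/k$ with probability $\lesssim\tau(k/\eta)^\alpha=\tau_0\eta^{-\alpha}$. On the complementary event, since $\alpha+\gamma>1$,
$$
|X_t-\bar X_t|\lesssim\eta/k+\tau\,\omega(\eta/k)\lesssim\eta^\gamma/k,\qquad t\leq4\tau.
$$
Both curves then stay in a strip $\{|x_2|\leq CR\}$, on which $\partial_2f$ has Lipschitz constant $\lesssim k^2$. Thus replacing $\partial_2f(\bar X_t)$ by $\E\partial_2f(X_t)$ changes the integral in \eqref{main} by at most $Ck\tau(\eta^\gamma+\tau_0\eta^{-\alpha})$.

\emph{Step 3: times $t>4\tau$.} Write $L$ as a Brownian motion run at an independent subordinator $S$. Given $S$, the processes $Z^1$ and $Z^2$ are independent and Gaussian, with variance $\mathsf v_t=\int_0^t\e^{-2(t-r)}\dif S_r$ at time $t$. On the support of $\Pi$, the frequency $k\e^{-u}$ of $\partial_2f$ in $x_2$ is at least $k/\e$. Hence
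$$
\big|\E[\partial_2f(X_t)\mid S,Z^1]\big|\leq k\,\Pi(u(X_t))\exp\Big(-\frac{k^2\mathsf v_t}{2\e^2}\Big).
$$
The event $\{|Z^1_t|>R\tau/2\}$ has conditional probability at most $2\exp(-R^2\tau^2/(8\mathsf v_t))$ given $S$. The two exponents add up to at least $kR\tau/6$. So this event contributes at most $Ck\e^{-kR\tau/6}$ to $J(x)$.

If $|Z^1_t|\leq R\tau/2$ and $\Pi(u(X_t))\neq0$, then $|u(X_t)-u(x)+t|\leq\tau$. This forces $t\leq2$ and $t\in jD\tau+[0,4\tau]$ for some integer $j\geq1$. For $t\leq2$,
$$
\E\exp\Big(-\frac{k^2\mathsf v_t}{2\e^2}\Big)=\E\,\e^{i(k/\e)Z^2_t}\leq\e^{-ck^\alpha t}.
$$
So these times contribute at most $Ck\tau\sum_{j\geq1}\e^{-c\tau_0Dj}$.

\emph{Step 4: conclusion.} Altogether,
$$
\frac{J(x)}{k\tau}\leq-\frac1{2\e}+C\Big(\eta^\gamma+\tau_0\eta^{-\alpha}+\sum_{j\geq1}\e^{-c\tau_0Dj}+\tau^{-1}\e^{-kR\tau/6}\Big).
$$
Choosing $\eta,\tau_0,D,c_*$ in this order gives $J(x)\leq-k\tau/(4\e)$.

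By \eqref{erg}, $\mu^1$ gives mass at least $\frac12$ to a fixed ball. So $\mu^1=\mu^1P_1$ has a density $\gtrsim\jb y^{-d-\alpha}$ by \eqref{hk}. For small $c_*$ the number $kR$ is large, and thus
$$
\int\zeta(x_2/R)\big(\sin\Phi(x)-\tfrac12\big)_+\dif x_2\gtrsim R,\qquad u\in[0,1].
$$
Also $\int\Pi(u-2\tau)\dif x_1\gtrsim R/D$. Integrating the other coordinates over $[0,R]$, we get $\mu^1(V)\gtrsim k^{-\gamma}R^{-\alpha}$. The claim now follows from \eqref{resp}.
\end{proof}

\section{Proof of main results}\label{S4}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $q<q_*$, we have $m:=2q/3<\alpha$, and we can choose $\kappa$ in Section \ref{S2} so that $aq<\nu$. Use the schedule \eqref{sched}. Let $C_1$ be the constant in \eqref{mom} for $\vartheta=aq$. Put $\rho=1/(2C_1)$, and choose $T$ as in Proposition \ref{Pest}.

Let $Q$ be the rejection step with $W(y)=W_M(T,y)$. The sampler runs the Markov chain with kernel $Q$ from $Y_0=0$ and returns $Y=Y_M$. By Propositions \ref{Pest} and \ref{Prej} and \eqref{erg},
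$$
\sup_x\TV\big(Q(x,\cdot),P_T(x,\cdot)\big)\lesssim\e^{-cM},\qquad\TV(\Law(Y),\mu)\lesssim M\e^{-cM}.
$$
So the error is at most $\delta$ for $M=\lceil C\log(2/\delta)\rceil$.

Next we bound the moments of the chain. Put $\mathcal V=\jb\cdot^m$ and fix $m'\in(m,\alpha)$. The output of $Q$ is one of $M$ proposals, so $Q\jb\cdot^{m'}\lesssim M\jb\cdot^{m'}$. H\"older's inequality then gives $|Q-P_T|\mathcal V\lesssim M\e^{-cM}\mathcal V$. By \eqref{erg}, $P_t\mathcal V\lesssim\mathcal V$ uniformly in $t$. From
$$
Q^k=P_{kT}+\sum_{i<k}Q^i(Q-P_T)P_{(k-1-i)T},
$$
the finite number $\mathsf m:=\max_{k\leq M}\E\jb{Y_k}^m$ satisfies $\mathsf m\leq C+CM^2\e^{-cM}\mathsf m$. Thus $\mathsf m\lesssim1$ for large $M$.

It remains to bound the cost. One level of the recursion at $(t,y)$ uses
$$
\lesssim MK\big(t^{-a}+s^{-a}+(t-s)^{-a}\big)(\jb x+\jb y)^{2/3}
$$
evaluations. Since $aq<\nu<1$, the $q$-th moment of this quantity is $\lesssim(MK)^q\,\mathcal U(t,y)$, where $\mathcal U(t,y):=t^{-aq}(\jb x+\jb y)^m$. By \eqref{mom} and the choice of $\rho$, the mean of $\mathcal U$ at depth $i$, on the event that this depth is reached, is at most $2^{-i}\mathcal U(T,y)$. The mean of $\mathcal U(T,y)$ over a proposal $y$ is $\lesssim\jb x^m$, and $x$ is one of the $Y_k$.

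The whole sampler contains at most $M^4$ levels and $M$ further forward paths. The cost of each has $q$-th moment $\lesssim(MK)^q$. Hence $\E N^q\lesssim M^C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\mathrm{err}$ be the supremum in the statement. It is nonincreasing in $n$, so we may take $n$ large. Fix a small $\eps>0$ and consider two choices of parameters in Section \ref{S3}:
\begin{enumerate}[(a)]
\item $k=k_0$ and $R=n^{3/2+\eps}$;
\item $R=1$ and $k=n^{(\gamma+1/2+\eps)/(1-\alpha(1+\gamma))}$, provided that $\alpha(1+\gamma)<1$.
\end{enumerate}
In both cases $kR\tau$ grows like a positive power of $n$, and $\tau^{-1}$ grows at most polynomially. So Proposition \ref{Presp} applies. In both cases $\lambda\asymp n^{-1/2+\eps}$, and hence $|\cos\lambda|^n\leq\exp(-cn^{2\eps})$.

For $\mathcal D=\TV$, Lemma \ref{Linfo} with $\vartheta=1$ gives
$$
|\E_\varsigma\,\mu^{\varsigma,\iota}(f_\varsigma)|\lesssim\mathrm{err}+\exp(-cn^{2\eps}),\qquad\iota=0,1.
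$$
Comparing with Proposition \ref{Presp}, we get $\mathrm{err}\gtrsim k^{1-\alpha-\gamma}R^{-\alpha}$. As $\eps\to0$, the choices (a) and (b) give the two exponents in the definition of $q_*$.

For $\mathcal D=\Wd$, use (a) and $\vartheta(x)=(2-|x_2|/R^{1+\eps})_+\wedge1$. The function $\vartheta f_\varsigma$ is bounded and has Lipschitz constant $\lesssim R^\eps$. So it is also $CR^\eps$-Lipschitz for ${\bf d}$. Taking $m$ close to $\alpha$ in \eqref{erg}, we get
$$
\mu^{\varsigma,\iota}(|f_\varsigma-\vartheta f_\varsigma|)\lesssim R^{-(1+\eps)m}=o(R^{-\alpha}).
$$
The same comparison now gives $R^{-\alpha}\lesssim R^\eps\,\mathrm{err}$. For $\eps$ small, this proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C4}]
Let $q<q_*$. Stop the sampler of Theorem \ref{T2}, returning $0$, if it needs more than $n$ evaluations. By Markov's inequality, the error is then at most $\delta+Cn^{-q}(\log(2/\delta))^C$. The choice $\delta=n^{-q}$ gives $e_n(\TV)\leq n^{-q_*+o(1)}$, for all $d$ and $\kappa_1$. Theorem \ref{T3} gives the reverse inequality.

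If $q_*>1$, apply Theorem \ref{T2} with $q=1$. If $q_*\leq1$, stop at $n=\delta^{-1/q+o(1)}$, chosen so that the error is at most $2\delta$. Then $\E(N\wedge n)\leq n^{1-q}\E N^q\leq\delta^{1-1/q+o(1)}$.

Conversely, let $q>q_*$ and choose $n\asymp\delta^{-1/q}$ with $cn^{-q}\geq3\delta$ in Theorem \ref{T3}. Any sampler with error at most $\delta$ then has $\mP(N>n)\geq\delta$ for some drift. For that drift, $\E N\gtrsim\delta^{1-1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The lower bound is contained in Theorem \ref{T3}. If $\alpha\geq1$ or $\gamma=1$, the upper bound follows from $e_n(\Wd)\leq e_n(\TV)\leq n^{-q_*+o(1)}$.

Assume from now on that $\alpha<1$ and $\gamma<1$. We replace $b$ by an interpolant whose mesh grows with the distance from the origin, and we discard the expensive small time scales. Fix $m\in(0,\alpha)$ and a large radius $R$, and put
$$
w(y):=(\jb y/R)^{\alpha/\gamma},\qquad\text{so that}\quad(w(y)\wedge1)^\gamma\leq(\jb y/R)^m.
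$$

\emph{Step 1: interpolating the drift.} Let $b^{(j)}$ be the piecewise multilinear interpolant of $b$ on the cubic lattice of mesh $(2^j/R)^{\alpha/\gamma}\wedge1$. Set
$$
\tilde b(y):=\sum_j\chi(2^{-j}\jb y)\,b^{(j)}(y).
$$
One value of $\tilde b$ costs at most $2^{d+1}$ evaluations of $b$, and
\begin{align}\label{interp}
|\tilde b-b|\lesssim(w\wedge1)^\gamma,\qquad|\nabla\tilde b|\lesssim(w\wedge1)^{\gamma-1}\quad\text{a.e.}
\end{align}
Use the second bound at distances below $w\wedge1$ and the first at larger distances. This shows that $(\tilde b,\sigma)$ satisfies $(\mathbf H)$ with the same $\gamma$, and with constants depending only on $\Theta$. Let $\tilde\mu$ be its invariant measure. By \eqref{erg}, $\tilde\mu(|b-\tilde b|)\lesssim R^{-m}$. So Lemma \ref{Lstab} gives
\begin{align}\label{stabR}
\Wd(\mu,\tilde\mu)\lesssim R^{-m}\log R.
\end{align}
In the rest of the proof, $P_t$ and all objects of Section \ref{S2} refer to $(\tilde b,\sigma)$, with any permitted $\kappa$ and with $\rho=\frac12$.

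\emph{Step 2: a cheaper schedule.} Take $n(S,y)=\lceil KR^{2/3}\rceil$ if $S\geq w(y)$, and use \eqref{sched} otherwise. This schedule is admissible. Indeed, if $w=w(y)\leq S$, then \eqref{interp} gives
$$
Sn^{-1/2}\,\mathrm{osc}\lesssim S^2n^{-3/2}w^{\gamma-1}\jb y\leq K^{-3/2}S^2w^{\gamma-1+\gamma/\alpha}\leq K^{-3/2}S^{1+\gamma+\gamma/\alpha}\leq K^{-1/2}S^{1/\alpha}.
$$
Here we used $\gamma-1+\gamma/\alpha>0$ and $1+\gamma/\alpha>1/\alpha$. Both follow from $\gamma>1-\alpha$.

Define $W^\circ_k$ like $W_k$, with two changes. If $t<w(y)$, return $0$ at once. If the time $s$ drawn in (ii) satisfies $s<w(y)$ or $t-s<w(x)$, return $\widehat v_t(x)$ at once. Then every path that $W^\circ_k$ draws has $\lceil KR^{2/3}\rceil$ cells. The induction in Proposition \ref{Pest} still gives $|W_k^\circ(t,y)|\lesssim\Gamma_t(y)$ in the ideal version.

\emph{Step 3: the truncation bias.} We claim that for $T$ small, in the ideal version,
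\begin{align}\label{trunc}
\Delta_k(t,y):=\frac{|\E W_k(t,y)-\E W^\circ_k(t,y)|}{\Gamma_t(y)}\leq C_3t^{-\gamma}\mathcal G(y),\qquad\mathcal G(y):=\Big(\frac{\jb x+\jb y}R\Big)^m.
\end{align}
We argue by induction on $k$, the case $k=0$ being trivial. The constants in this step do not depend on $T$. If $t<w(y)$, then $\Delta_k\lesssim1\leq t^{-\gamma}\mathcal G(y)$. So let $w=w(y)\leq t$. There are three contributions to $\Delta_k$.

First consider the times $s<w$. By \eqref{interp} and $(\mathbf H)$ for $\tilde b$, we have $|\tilde b(z)-\tilde b(z')|\lesssim w^{\gamma-1}|z-z'|$ for all $z$, whenever $\jb{z'}\asymp\jb y$. So in \eqref{e1} we have $|\beta^D|\lesssim w^{\gamma-1}r$, and also $\|\psi^D\|\lesssim(r\wedge1)^{\alpha\gamma}$. Since $\gamma<1$, it follows that
$$
\int|\widehat H_s(z)|\dif z\lesssim w^{\gamma-1}+s^{\gamma-1}.
$$
By \eqref{dich} and \eqref{e1},
$$
|\widehat H_s(z)|\Gamma_{t-s}(z)\lesssim\Gamma_t(y)\big(|\widehat H_s(z)|+t^{\nu-1}\Gamma_{t-s}(z)\big).
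$$
As $|W_{k-1}(t-s,z)|\lesssim\Gamma_{t-s}(z)$, these times contribute at most
$$
C\int_0^w\big(w^{\gamma-1}+s^{\gamma-1}+t^{\nu-1}\big)\dif s\lesssim w^\gamma+w/t\lesssim t^{-\gamma}\mathcal G(y).
$$

Second, by \eqref{wt}, the times with $t-s<w(x)$ contribute at most
$$
C\,\mP(t-s<w(x))\lesssim(w(x)/t)\wedge1\leq t^{-\gamma}\mathcal G(y).
$$

Third, by \eqref{wt}, the induction hypothesis and \eqref{mom} with $\vartheta=\gamma$, the remaining times contribute at most
$$
CT^\nu\,\E\Delta_{k-1}(t-s,z)\leq CC_1C_3T^\nu t^{-\gamma}\mathcal G(y).
$$
Taking $CC_1T^\nu\leq\frac12$ and $C_3$ large proves \eqref{trunc}.

\emph{Step 4: conclusion.} If $w(x)\leq T$, let $Q(x,\cdot)$ be the rejection step with $W(y)=W^\circ_M(T,y)$. Otherwise let $Q(x,\cdot)=\delta_x$. By Proposition \ref{Pest} and \eqref{trunc}, condition \eqref{hyp} holds with $\epsilon\lesssim2^{-M}+\mathcal G$. Proposition \ref{Prej} gives
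$$
\TV\big(Q(x,\cdot),P_T(x,\cdot)\big)\lesssim\e^{-cM}+(\jb x/R)^m,
$$
and this bound is trivial when $w(x)>T$.

Let $Y$ be the state of the chain after $M$ steps from $0$, where $M=\lceil C\log R\rceil$ and $C$ is large. We have $Q^M-P_{MT}=\sum_{i<M}P_{iT}(Q-P_T)Q^{M-1-i}$. So \eqref{erg} and \eqref{stabR} give
$$
\Wd(\Law(Y),\mu)\lesssim R^{-m}\log R.
$$
This sampler never uses more than $CM^CR^{2/3}$ evaluations. Taking $m$ close to $\alpha$ completes the proof.
\end{proof}

\appendix

\section{Estimates for stable kernels}\label{AA}

\begin{proof}[Proof of Lemma \ref{Lker}]
By scaling, translation and multilinearity, we may assume $s=1$, $\beta=0$ and $\|A_i\|_1\leq1$. Write $A_l=-i\beta_l\cdot\xi+\psi_l$. For a multi-index ${\bf j}$ of length $j$, put
$$
f:=\xi^{\bf j}A_1\cdots A_k\e^{-\psi},\qquad f_0:=\chi_0\,\xi^{\bf j}\prod_{l=1}^k(-i\beta_l\cdot\xi),
$$
where $\chi_0$ is smooth, equals one on the unit ball and vanishes for $|\xi|\geq2$. Integration by parts gives $|\cK[f_0](u)|\leq C^{k+1}\jb u^{-d-4}$.

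On the unit ball, $f-f_0$ is a sum of $2^k$ products. Each contains $\xi^{\bf j}$ and at least one factor $\psi_l$ or $\e^{-\psi}-1$. Outside the unit ball, the derivatives of $f-f_0$ up to order $d+4$ are bounded by $C^{k+1}|\xi|^{2k+C}\e^{-c|\xi|^\alpha}$. Therefore $\|f-f_0\|_{L^1}\leq B_k$ and
$$
|\nabla^i(f-f_0)(\xi)|\leq B_k|\xi|^{\alpha+j-i},\qquad\xi\neq0,\quad0\leq i\leq d+4.
$$
Split $f-f_0$ with a dyadic partition of unity, and integrate by parts on each annulus. Since $\alpha+j<4$,
$$
|\cK[f-f_0](u)|\lesssim B_k\sum_{l\in\mathbb Z}2^{l(d+\alpha+j)}\big(1\wedge(2^l|u|)^{-d-4}\big)\lesssim B_k|u|^{-d-\alpha-j}.
$$
For $|u|\leq1$ use the $L^1$ bound instead. Enlarging the constant in $B_k$ finishes the proof.
\end{proof}

\section{Stability of invariant measures in the supercritical case}\label{AB}

For $\alpha>\frac12$, an estimate of the following kind can be derived from the Poisson equation bounds of \cite{CXZZ}. The coupling argument below covers all $\alpha<1$.

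\begin{lemma}\label{Lstab}
Let $\alpha\in(0,1)$, and let $(b,\sigma),(\tilde b,\sigma)\in\sF$ have invariant measures $\mu,\tilde\mu$. If $\tilde\mu(|b-\tilde b|)\leq\Delta$ with $\Delta\in(0,\frac12]$, then $\Wd(\mu,\tilde\mu)\lesssim\Delta\log(1/\Delta)$.
\end{lemma}

\begin{proof}
The jump part of $\sL$ is $\int(f(x+z)-f(x))\jmath_x(z)|z|^{-d-\alpha}\dif z$, where $c_0\leq\jmath_x\leq C$ and $|\jmath_x-\jmath_y|\lesssim{\bf d}(x,y)$ (see \cite[Lemma 2.5]{CXZZ}). Put $r=|x-y|$, and let $z^*$ be the reflection of $z$ in $(x-y)^\perp$.

Let $\mathscr A$ be the generator on $\R^{2d}$ with drift $(b(x),\tilde b(y))$ and the following jumps. The rates are relative to $|z|^{-d-\alpha}\dif z$:
$$
\begin{array}{ll}
(z,z^*)\ \text{at rate }c_0{\bf 1}_{|z|\leq r/4},&\qquad(z,z)\ \text{at rate }\jmath_x\wedge\jmath_y-c_0{\bf 1}_{|z|\leq r/4},\\[1mm]
(z,0)\ \text{at rate }(\jmath_x-\jmath_y)_+,&\qquad(0,z)\ \text{at rate }(\jmath_y-\jmath_x)_+.
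\end{array}
$$
The operator $\mathscr A$ maps $C_c^\infty$ into $C_0$ and satisfies the positive maximum principle. By linear growth, $\mathscr A[\chi_0(\cdot/k)]\to0$ boundedly and pointwise as $k\to\infty$, for a smooth cutoff $\chi_0$ on $\R^{2d}$. So its martingale problem has a nonexplosive solution $(X,\tilde X)$ with $X_0=\tilde X_0\sim\tilde\mu$ (see \cite[Chapter 4, Theorems 5.4 and 3.8]{EK86}). By weak uniqueness and \cite{Kur11}, $X$ has semigroup $P_t$, and $\tilde X$ is the stationary solution for $(\tilde b,\sigma)$.

Fix $\eps\in(0,\alpha+\gamma-1)$. Let $\phi$ be concave, nondecreasing, smooth on $(0,\infty)$, constant on $[1,\infty)$, and equal to $r-r^{1+\eps}$ near zero. Then $\phi(r)\asymp r\wedge1$. Apply $\mathscr A$ to $F(x,y)=\phi(r)$ at a point with $r>0$.
\begin{itemize}
\item The drift contributes at most $C{\bf d}(x,y)+|b-\tilde b|(y)$.
\item The synchronous jumps contribute nothing.
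\item The one-sided jumps contribute at most $C{\bf d}(x,y)\int(|z|\wedge1)|z|^{-d-\alpha}\dif z$, and the integral is finite since $\alpha<1$.
\item The reflected jumps change $r$ by $2z\cdot(x-y)/r\in[-r/2,r/2]$. By symmetry and concavity their contribution is nonpositive, and it is at most $-cr^{1+\eps-\alpha}$ for small $r$.
\end{itemize}
Since $1+\eps-\alpha<\gamma$, we obtain
\begin{align}\label{lyap}
\mathscr AF(x,y)\leq-{\bf d}(x,y)+CF(x,y)+|b-\tilde b|(y),\qquad x\neq y.
\end{align}

To treat the diagonal, use $F_\eta=\phi(\sqrt{r^2+\eta^2})$. We have $|\mathscr AF_\eta|\leq C+|b-\tilde b|(y)$. Moreover $\mathscr AF_\eta=0$ on the diagonal, and $\mathscr AF_\eta\to\mathscr AF$ off it as $\eta\to0$. So Dynkin's formula, dominated convergence, \eqref{lyap} and Gronwall's inequality give
$$
\E\big(|X_1-\tilde X_1|\wedge1\big)+\int_0^1\E\,{\bf d}(X_t,\tilde X_t)\dif t\lesssim\Delta.
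$$

Let $g$ be $1$-Lipschitz for ${\bf d}$ with $g(0)=0$, and put $\bar g:=2\int_{1/2}^1P_tg\,\dif t$. The bound on the second term gives $|\tilde\mu(\bar g)-\tilde\mu(g)|\lesssim\Delta$. By \eqref{hk}, the functions $P_i\bar g$ are bounded and Lipschitz uniformly in $i\geq0$. So the bound on the first term gives $|\tilde\mu(P_{i+1}\bar g)-\tilde\mu(P_i\bar g)|\lesssim\Delta$. Finally, $|\tilde\mu(P_k\bar g)-\mu(g)|\lesssim\e^{-ck}$ by \eqref{erg}. Hence
$$
|\tilde\mu(g)-\mu(g)|\lesssim(k+1)\Delta+\e^{-ck}.
$$
Take $k=\lceil c^{-1}\log(1/\Delta)\rceil$ and use Kantorovich--Rubinstein duality.
\end{proof}

\end{document}
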